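\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\itp}{^{-\mathsf T}}
\newcommand{\range}{\operatorname{\mathcal R}}
\newcommand{\Null}{\operatorname{\mathcal N}}
\newcommand{\GLp}{\mathrm{GL}^{+}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fg}{\mathfrak g_0}
\newcommand{\fn}{\mathfrak n}

\title{\huge Covariance Steering to the Kalman Limit\\ by Memoryless Output Feedback}
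\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a time-varying gain, acting on the current output alone, can steer the state covariance of a linear stochastic system as far as a controller with a Kalman filter can. The plant is controllable and observable, its outputs are noise-free, and the size of the gain is unrestricted. Every terminal covariance strictly above the error covariance of the filter is reached by a smooth memoryless gain, for all horizons, positive-definite initial covariances and process-noise covariances, if and only if $CB\neq0$ and one of three rank conditions holds. The criterion is satisfied generically, except by plants with one input and one output. The same covariances are reached by a strongly connected network of memoryless stations with no communication links, provided each station meets a local rank condition. A first-order controller suffices for every controllable and observable plant. When $p$ independent outputs are corrupted by nondegenerate white noise, the least order of a strictly proper linear controller that reaches all such covariances is exactly $p$.
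\end{abstract}

\section{Introduction}

Covariance control began with the assignment of stationary covariances \cite{HS} and was carried over to finite horizons by Chen, Georgiou and Pavon \cite{CGP1,CGP2}. Its basic controllability theorem \cite[Theorem~3]{CGP2}, whose proof was recently completed in \cite{Add}, concerns the system
\begin{equation}
 dx=(Ax+Bu)\,dt+Q^{1/2}dw ,
 \label{eq:plant}
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $Q\succeq0$, and $x(0)$ is a centered Gaussian vector with covariance $\Sigma_0$, independent of the Wiener process $w$. If $(A,B)$ is controllable, a smooth state-feedback gain joins any two positive-definite covariances in any time $T>0$, whatever the noise. Abdelgalil and Georgiou \cite{AG} obtained the corresponding result for the transition matrix on $\GLp(n,\R)$, and time-varying plants are treated in \cite{LT,LZT}.

Suppose now that only $y=Cx\in\R^p$ is measured. Let $x^0$ be the solution of \eqref{eq:plant} with $u=0$, and let
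\[
 P(t):=\operatorname{Cov}\bigl(x^0(t)\mid Cx^0(s),\ 0\le s\le t\bigr)
\]
be the error covariance of the Kalman filter. If $u$ is adapted to $Cx^0$, as it is under any causal linear output feedback, then so is $x-x^0$. The state covariance therefore obeys
\begin{equation}
 \Sigma(T)\succeq P(T).
 \label{eq:limit}
\end{equation}
For outputs in white noise, it was shown in \cite{CGPout} that the analogous bound is essentially the only restriction: every $\Sigma_T\succ P(T)$ is reached by feedback from the $n$ states of the filter. Later model-based designs also act on a state estimate; see, e.g., \cite{ROT,QO}.

We ask whether the filter is needed. Under the memoryless law $u=K(t)y$, the covariance satisfies
\begin{equation}
 \dot\Sigma=(A+BKC)\Sigma+\Sigma(A+BKC)\tp+Q .
 \label{eq:lyap}
\end{equation}
Both arguments in \cite{Add}, the induction and the reduction to $Q=0$, rely on the fact that $U=\Sigma K\tp$ is a free input when $C=I$. Here $U=\Sigma C\tp K\tp$ is tied to $\Sigma$, and \eqref{eq:limit} shows that noise does change the reachable set. Nevertheless, the question has a complete answer. Write $G(s)=C(sI-A)^{-1}B$, and call a gain \emph{smooth} if it is $C^\infty$ and vanishes near both ends of its time interval.

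\begin{theorem}
\label{thm:main}
Let $(A,B,C)$ be controllable and observable, with $C$ of full row rank $p$. The following are equivalent.
\begin{enumerate}
\item[(a)] For all $Q\succeq0$, $T>0$, $\Sigma_0\succ0$ and $\Sigma_T\succ P(T)$, a smooth gain steers \eqref{eq:lyap} from $\Sigma(0)=\Sigma_0$ to $\Sigma(T)=\Sigma_T$.
\item[(b)] There is a $Q\succ0$ such that, for all $T>0$ and $\Sigma_0\succ0$, the infimum of $\tr\Sigma(T)$ over integrable gains is $\tr P(T)$.
\item[(c)] $CB\neq0$, and at least one of the following holds:
\begin{enumerate}
\item[(c1)] $G$ has normal rank at least two;
\item[(c2)] $\rank\,[\,CB\ \ CAB\,]\ge2$;
\item[(c3)] $p=1$, and the matrix
\begin{equation}
 \begin{bmatrix} sI-A&B\\ C&0\end{bmatrix}
 \label{eq:pencil}
\end{equation}
has full row rank for every $s\in\mathbb C$.
\end{enumerate}
\end{enumerate}
\end{theorem}

For $C=I$, condition (c) follows from controllability and $P=0$, so the theorem contains the steering result of \cite{CGP2,Add}. Condition (c2) is generic when $p\ge2$, and (c3) is generic when $p=1<m$. When $m=p=1$, condition (c) holds only if $n=1$.

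As an example, take a controllable and observable mechanical structure that is forced at one point, where displacement and velocity are measured. Then $CB=(0,\gamma)\tp$ and $CAB=(\gamma,*)\tp$ with $\gamma>0$, so (c2) holds. One spring and one damper, with time-varying coefficients of either sign, thus bring the whole structure arbitrarily close to the Kalman limit.

Time-varying memoryless output feedback has been studied mainly for stabilization, following a question of Brockett \cite{Br}; see \cite{MA,AAW}. That work does not address the effect of noise, which large gains can amplify. Closest in spirit to Theorem~\ref{thm:main} are the generalized sampled-data holds of Kabamba \cite{Ka}, which store a sample of the output and then move the state by an arbitrary linear function of it. In our setting nothing can be stored in the controller. Instead, we amplify a measured component of the state by a large factor $\lambda$, wait for a time of order $1/\lambda$, and undo the amplification. The amplified component is insensitive to the noise and serves as a hold. We organize these maneuvers by the saturation method of Jurdjevic and Kupka \cite{JK}, whose use for noise-free state feedback is suggested in \cite[Remark~4]{AG}. The idea that stations can signal to one another through the plant goes back to \cite{KHY,AM}.

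The implication (a)$\Rightarrow$(b) is immediate from \eqref{eq:limit}. After recasting (c) below, we prove (b)$\Rightarrow$(c) in Section~\ref{sec:obs} and (c)$\Rightarrow$(a) in Sections~\ref{sec:inst} and~\ref{sec:red}. Section~\ref{sec:red} also treats decentralized gains, and Section~\ref{sec:order} treats dynamic controllers. Throughout, $\range(\cdot)$ and $\Null(\cdot)$ denote range and null space, and $\mathbb S^n$ is the space of symmetric matrices.

\subsection{Reduction to a subspace condition}

Let $\cS$ be the smallest subspace of $\R^n$ such that
\begin{equation}
 \range(B)\subseteq\cS,\qquad A\bigl(\cS\cap\Null(C)\bigr)\subseteq\cS .
 \label{eq:S}
\end{equation}
The following facts are classical \cite{TSH}; we include the short proof.

\begin{lemma}
\label{lem:S}
For any triple $(A,B,C)$, the normal rank of $G$ is $\dim C\cS$. If $C$ has full row rank, then $\cS=\R^n$ if and only if \eqref{eq:pencil} has full row rank for every $s\in\mathbb C$.
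\end{lemma}

\begin{proof}
Choose $L$ with $LC=-A$ on a complement of $\cS\cap\Null(C)$ in $\cS$. Then $(A+LC)\cS\subseteq\cS$, and hence
\[
 C(sI-A-LC)^{-1}B=\bigl(I-C(sI-A)^{-1}L\bigr)^{-1}G(s)
\]
has rank at most $\dim C\cS$. Conversely, consider the vectors $v$ for which $C(sI-A)^{-1}v$ lies in the column space of $G$ over $\R(s)$. They form a subspace satisfying \eqref{eq:S}, which therefore contains $\cS$. Since $sC(sI-A)^{-1}v\to Cv$ as $s\to\infty$, the rank of $G$ is at least $\dim C\cS$.

If $\cS\ne\R^n$, then $A+LC$ has a left eigenvector $\eta$ that annihilates $\cS$, and $[\,\eta\ \ {-\eta L}\,]$ annihilates \eqref{eq:pencil} at the eigenvalue. Conversely, if a nonzero row $[\,\eta\ \ \theta\,]$ annihilates \eqref{eq:pencil} at some $s$, then $\eta\ne0$, and $\{v\in\R^n:\eta v=0\}$ is a proper subspace satisfying \eqref{eq:S}.
\end{proof}

\section{The obstruction to memoryless steering}
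\label{sec:obs}

We assume that (c) fails, fix any $Q\succ0$, and show that the property in (b) fails. For an integrable gain put $A_K=A+BKC$, and let $\Psi(t)$ be the closed-loop transition matrix from time $t$ to time $T$. Then $\dot\Psi=-\Psi A_K$, $\Psi(T)=I$, and
\begin{equation}
 \Sigma(T)=\Psi(0)\Sigma_0\Psi(0)\tp+\int_0^T\Psi Q\Psi\tp dt .
 \label{eq:voc}
\end{equation}

If $CB=0$, then $\tr A_K=\tr A$, and \eqref{eq:voc} gives $\det\Sigma(T)\ge e^{2T\tr A}\det\Sigma_0$. But $P(T)$ is singular, since $CP(T)=0$. Thus $\Sigma(T)-P(T)\succeq0$ is bounded away from zero.

Suppose then that $Cb\ne0$ for some $b\in\range(B)$, and that (c1)--(c3) all fail. By Lemma~\ref{lem:S}, $C\cS$ is spanned by $Cb$. Also $\cS\ne\R^n$, for otherwise $p=1$ and (c3) would hold. Since (c2) fails, there is a scalar $\alpha$ with
\[
 g:=Ab-\alpha b\in\Null(C).
\]
Let the columns of $V$ be a basis, possibly empty, of $\cS\cap\Null(C)$. The columns of $[\,b\ \ V\,]$ are then a basis of $\cS$. We have $g\notin\cS$, since otherwise $\cS$ would be a proper $A$-invariant subspace containing $\range(B)$. Put $\xi=b+g$.

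\begin{lemma}
\label{lem:obs}
There is an $\epsilon_0>0$ such that $\tr\Sigma(T)\ge\epsilon_0$ for every $T\le1$, every $\Sigma_0\succeq\xi\xi\tp$ and every integrable gain.
\end{lemma}

\begin{proof}
Choose a matrix $W$ with $Wb=0$ and $W[\,g\ \ V\,]=I$, and define
\[
 h_v(t):=\det\bigl(W\Psi(t)[\,v\ \ V\,]\bigr),\qquad v\in\R^n .
\]
The vector $A_Kb-g$ and the columns of $A_KV=AV$ lie in $\cS$. Hence
\[
 A_K[\,b\ \ V\,]=[\,b\ \ V\,]R(t)+[\,g\ \ 0\,]
\]
for an integrable square matrix $R(t)$. By multilinearity of the determinant,
\begin{equation}
 \dot h_b=-(\tr R)\,h_b-h_g,\qquad h_b(T)=0 .
 \label{eq:h}
\end{equation}

Let $\epsilon=\tr\Sigma(T)$, and assume $\epsilon\le1$. By \eqref{eq:voc},
\[
 |\Psi(0)\xi|^2\le\epsilon,\qquad
 \int_0^T\|\Psi\|^2dt\le\epsilon/\lambda_{\min}(Q).
\]
On $\Null(C)$ the gain has no effect, so for $v\in\Null(C)$,
\[
 \Psi(t)v=v+\int_t^T\Psi(s)Av\,ds=v+O(\sqrt\epsilon)\,|v| ,
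\]
with a constant that does not depend on $t$, $T$, $\Sigma_0$ or $K$. Applying this to $g$ and to the columns of $V$ gives
\[
 h_g(t)=1+O(\sqrt\epsilon),\qquad h_\xi(0)=O(\sqrt\epsilon).
\]
If $\epsilon$ is small enough, then $h_g\ge\frac12$ on $[0,T]$ and $h_\xi(0)<\frac12$. But then \eqref{eq:h} gives $h_b(0)\ge0$, so that $h_\xi(0)=h_b(0)+h_g(0)\ge\frac12$, a contradiction.
\end{proof}

Now take $\Sigma_0=\xi\xi\tp+TI$. Since $C\xi=Cb\ne0$, the row space of $C$ contains a row $c$ with $c\xi=1$. The estimate $\xi c\,x(0)$ of $x^0(T)$ has mean-square error $O(T)$, so $\tr P(T)=O(T)$. For small $T$ this is less than $\epsilon_0$, and (b)$\Rightarrow$(c) is proved.

\section{The instantaneous transitions}
\label{sec:inst}

In this section the closed-loop matrix is $A+N(t)$, where the gain $N(t)$ takes values in a fixed subspace $\fn\subseteq\R^{n\times n}$. For \eqref{eq:lyap}, $\fn=\{BKC:K\in\R^{m\times p}\}$.

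We keep track of the transition matrix and the accumulated noise together. For $X\in\R^{n\times n}$, $\Phi\in\GLp(n,\R)$ and $D,\Gamma\in\mathbb S^n$, write
\[
 \langle X,D\rangle:=\begin{bmatrix}X&D\\0&-X\tp\end{bmatrix},\qquad
 Z=\begin{bmatrix}\Phi&\Gamma\Phi\itp\\0&\Phi\itp\end{bmatrix}.
\]
The matrices $Z$ form a group $\mathbb G$, which acts on $\mathbb S^n$ by $Z\cdot\Sigma=\Phi\Sigma\Phi\tp+\Gamma$. The closed-loop covariance is $\Sigma(t)=Z(t)\cdot\Sigma_0$, where
\begin{equation}
 \dot Z=\langle A+N(t),Q\rangle Z,\qquad Z(0)=I .
 \label{eq:Z}
\end{equation}
Let $\fg$ be the smallest subspace that contains $\langle\fn,0\rangle$ and is invariant under commutation with every $\langle A+N,Q\rangle$, $N\in\fn$. It is an ideal in the Lie algebra generated by the latter matrices. We first record a form of the accessibility theorem of Sussmann and Jurdjevic \cite{SJ}.

\begin{lemma}
\label{lem:acc}
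For each $\tau>0$ there is a smooth gain on $[0,\tau]$, of norm less than one, at which the first variations $Z(\tau)^{-1}\delta Z(\tau)$ due to smooth variations of the gain fill $\fg$.
\end{lemma}

\begin{proof}
For a gain $N$ on $[0,t]$, these variations are the integrals $\int_0^tZ^{-1}\langle\delta N,0\rangle Z\,ds$. They fill the subspace
\[
 \mathcal V:=\operatorname{span}\{Z(s)^{-1}\langle X,0\rangle Z(s): s\le t,\ X\in\fn\}\subseteq\fg .
\]
Among smooth gains of norm less than one with $t<\tau$, take one that maximizes $\dim\mathcal V$. No short continuation of norm less than one enlarges $\mathcal V$; by approximation in $L^1$, this includes piecewise constant continuations. Therefore $Z(t)\mathcal VZ(t)^{-1}$ contains
\[
 e^{-s_1Y_1}\cdots e^{-s_kY_k}\langle X,0\rangle e^{s_kY_k}\cdots e^{s_1Y_1}
\]
for all small $s_i\ge0$ and all $Y_i=\langle A+N_i,Q\rangle$ with $N_i\in\fn$, $\|N_i\|<1$. Differentiating at $s_1=\dots=s_k=0$ yields iterated commutators that span $\fg$. Hence $\mathcal V=\fg$, and it remains to extend the gain by zero.
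\end{proof}

Let $\cA_t$ be the closure in $\mathbb G$ of the set of values $Z(t)$ produced by smooth gains. It contains the values produced by integrable gains, and $\cA_s\cA_t\subseteq\cA_{s+t}$. Let $\cH$ be the set of limits in $\mathbb G$ of sequences $Z_k\in\cA_{t_k}$ with $t_k\downarrow0$. These \emph{instantaneous transitions} form a closed semigroup, and
\begin{equation}
 \cH\cA_t\subseteq\cA_t,\qquad \cA_t\cH\subseteq\cA_t\qquad(t>0).
 \label{eq:absorb}
\end{equation}
Indeed, for a solution $Z(\cdot)$ of \eqref{eq:Z}, both $Z_kZ(t-t_k)$ and $Z(t)Z(t_k)^{-1}Z_k$ belong to $\cA_t$. Define
\begin{align*}
 \cW&:=\{Y\in\fg: e^{sY}\in\cH\mbox{ for all }s\ge0\},\\
 \fe&:=\{X\in\R^{n\times n}:\pm\langle X,0\rangle\in\cW\}.
\end{align*}
We abbreviate $\langle X,0\rangle\in\cW$ to $X\in\cW$. Thus $X\in\fe$ means, in particular, that the state can be multiplied by $e^{\pm X}$, up to a small error, in negligible time and with negligible noise.

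By the Lie product and commutator formulas, $\cW$ is a closed convex cone and $\fe$ is a Lie algebra. Large constant gains on short intervals show that $\fn\subseteq\fe$.

\begin{lemma}
\label{lem:rules}
(i) If $X\in\cW$ and $e^{2\pi X}=I$, then $X\in\fe$.

(ii) Let each $M_k$ be a product of exponentials of elements of $\fe$, and let $\epsilon_k\downarrow0$. If
\[
 Y_k:=\epsilon_k\langle M_k^{-1}AM_k,\ M_k^{-1}QM_k\itp\rangle\to Y,
\]
then $Y\in\cW$.
\end{lemma}

\begin{proof}
Part (i) follows from $e^{-sX}=e^{(2\pi j-s)X}$ for large integers $j$. For (ii), put $\hat M_k=\diag(M_k,M_k\itp)$, so that $\hat M_k^{\pm1}\in\cH$ and $Y_k=\epsilon_k\hat M_k^{-1}\langle A,Q\rangle\hat M_k$. By \eqref{eq:absorb}, for $s>0$,
\[
 e^{sY_k}=\hat M_k^{-1}e^{s\epsilon_k\langle A,Q\rangle}\hat M_k\in\cA_{s\epsilon_k},
\]
and so $e^{sY}\in\cH$. Moreover, $\hat M_k$ is a product of exponentials of elements of the ideal $\fg$. Hence $Y_k-\epsilon_k\langle A,Q\rangle\in\fg$, and $Y\in\fg$.
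\end{proof}

The next lemma describes what amplification achieves. For a space $\cB$ of columns and a space $\cC$ of rows, let $\cB\cC$ be the span of the matrices $vc$ with $v\in\cB$ and $c\in\cC$. Let $r(\cC,\cB)$ be the rank of the bilinear form $(c,v)\mapsto cv$ on $\cC\times\cB$.

\begin{lemma}
\label{lem:amp}
Suppose that $\cB\cC\subseteq\fe$ and $r(\cC,\cB)\ge1$.
\begin{enumerate}
\item[(i)] If $v\in\cB$, $c\in\cC$ and $cv=0$, then $Avc\in\fe$.
\item[(ii)] If $r(\cC,\cB+A\cB)\ge2$, then $A\cB\cC\subseteq\fe$.
\item[(iii)] If $\cC Q=0$ and $r(\cC+\cC A,\cB)\ge2$, then $\cB\cC A\subseteq\fe$.
\item[(iv)] If $v\in\cB$, $c\in\cC$ and $cv=1$, then $\langle0,(cQc\tp)vv\tp\rangle\in\cW$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be a projection of the form $v_1c_1$ or $v_1c_1+v_2c_2$, where $v_i\in\cB$, $c_i\in\cC$ and $c_iv_j=\delta_{ij}$. Set
\[
 M_\lambda:=I-\Pi+\lambda\Pi,\qquad M_\lambda^{-1}=M_{1/\lambda}.
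\]
For $\lambda>0$ we have $M_\lambda=e^{(\log\lambda)\Pi}$. If $\Pi$ has rank two, then $\Omega=v_2c_1-v_1c_2\in\fe$ satisfies
\begin{equation}
 e^{\theta\Omega}=I-\Pi+\Pi\cos\theta+\Omega\sin\theta ,
 \label{eq:rot}
\end{equation}
so that $M_{-1}=e^{\pi\Omega}$. Thus Lemma~\ref{lem:rules}(ii) applies to $M_\lambda$ for $\lambda>0$ and, in rank two, also for $\lambda<0$.

As $\lambda\to\pm\infty$, the inverse $M_\lambda^{-1}$ stays bounded, and
\[
 |\lambda|^{-1}\langle M_\lambda^{-1}AM_\lambda,M_\lambda^{-1}QM_\lambda\itp\rangle
 \to\langle\pm(I-\Pi)A\Pi,0\rangle .
\]
Since $\Pi A\Pi\in\cB\cC\subseteq\fe$, we conclude that
\begin{equation}
 A\Pi\in\cW,\quad\mbox{and}\quad -A\Pi\in\cW\ \mbox{ if }\rank\Pi=2 .
 \label{eq:APi}
\end{equation}
A nonzero bilinear form takes positive values arbitrarily close to each of its zeros. As $\cW$ is a closed cone, \eqref{eq:APi} gives
\begin{equation}
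 Avc\in\cW\quad\mbox{for }v\in\cB,\ c\in\cC\mbox{ with }cv\ge0 .
 \label{eq:half}
\end{equation}
Applying this to $\pm v$ proves (i).

For (ii), suppose first that $r(\cC,\cB)\ge2$. Any pair with $c_1v_1=1$ can then be completed by a second pair so that $c_iv_j=\delta_{ij}$. By \eqref{eq:APi},
\[
 -Av_1c_1=-A(v_1c_1+v_2c_2)+Av_2c_2\in\cW .
\]
Hence $Av_1c_1\in\fe$. Together with (i), this gives $A\cB\cC\subseteq\fe$.

Suppose next that $r(\cC,\cB)=1$. For $b\in\cB$ outside two proper subspaces, $b$ and $Ab$ define independent functionals on $\cC$. Choose $c_1,c_2\in\cC$ dual to $v_1=b$ and $v_2=Ab$. By \eqref{eq:half}, the matrix $\Omega=Abc_1-bc_2$ is in $\cW$. The identity \eqref{eq:rot} holds for it as well, so $e^{2\pi\Omega}=I$. Lemma~\ref{lem:rules}(i) gives $\Omega\in\fe$, and thus $Abc_1\in\fe$. With (i), it follows that $Abc\in\fe$ for all $c\in\cC$. We may therefore replace $\cB$ by $\cB+\R Ab$, to which the first case applies.

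For (iii), let $\lambda\to0^\pm$ instead. Since $\Pi Q=0$, we have $M_\lambda^{-1}QM_\lambda\itp=Q$, and
\[
 |\lambda|\langle M_\lambda^{-1}AM_\lambda,Q\rangle\to\langle\pm\Pi A(I-\Pi),0\rangle .
\]
So \eqref{eq:APi} holds with $\Pi A$ in place of $A\Pi$. The proofs of (i) and (ii), with rows and columns exchanged, now give (iii).

For (iv), take $\Pi=vc$ and let $\lambda\to0^+$. Then
\[
 \lambda^2\langle M_\lambda^{-1}AM_\lambda,M_\lambda^{-1}QM_\lambda\itp\rangle
 \to\langle0,\Pi Q\Pi\tp\rangle .\qedhere
\]
\end{proof}

We can now settle the case in which every output injection is instantaneous. The statement is slightly stronger than Theorem~\ref{thm:main} requires, since singular initial covariances will arise in Section~\ref{sec:order}.

\begin{proposition}
\label{prop:inj}
Let $(C,A)$ be observable, let $T>0$, and suppose that
\begin{equation}
 LC\in\fe\quad\mbox{for every }L\in\R^{n\times p}.
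 \label{eq:inj}
\end{equation}
If $Q\ne0$, then any $\Sigma_0\succeq0$ is steered to any $\Sigma_T\succ P(T)$ by a smooth gain. If $Q=0$, then every element of $\GLp(n,\R)$ is the transition matrix of a smooth gain on $[0,T]$, so any $\Sigma_0\succ0$ is steered to any $\Sigma_T\succ0$.
\end{proposition}

\begin{proof}
Let $\cC$ be the space of rows $c$ such that $vc\in\fe$ for all $v\in\R^n$. It contains the rows of $C$. We claim that if $\cC Q=0$, then $\cC$ contains all rows. Otherwise, observability gives $\cC A\not\subseteq\cC$. Then $\cC+\cC A$ has dimension at least two, and Lemma~\ref{lem:amp}(iii) with $\cB=\R^n$ gives $\cC A\subseteq\cC$, a contradiction.

Suppose that $Q=0$. By the claim, $\fe=\R^{n\times n}$. By \eqref{eq:absorb}, the transition matrices of smooth gains on $[0,T/2]$ are dense in $\GLp(n,\R)$, and by Lemma~\ref{lem:acc} they include a nonempty open set $\mathcal O$. For a given $\Phi_T$, one of them lies in $\mathcal O^{-1}\Phi_T$, and concatenation yields $\Phi_T$. For the covariances, take $\Phi_T=\Sigma_T^{1/2}\Sigma_0^{-1/2}$.

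Suppose from now on that $Q\ne0$. By the claim, $cQc\tp>0$ for some $c\in\cC$. The matrices $vv\tp$ with $cv=1$ generate the positive-semidefinite matrices as a closed convex cone. Hence Lemma~\ref{lem:amp}(iv) gives
\begin{equation}
 \langle0,D\rangle\in\cW\quad\mbox{for every }D\succeq0 .
 \label{eq:noise}
\end{equation}

For $t>0$, let $\cK_t$ be the closure in $\mathbb S^n$ of the set of covariances reached from $\Sigma_0$ at time $t$ by smooth gains. It is invariant under $\cH$ by \eqref{eq:absorb}, and the uncontrolled evolution over a time $s$ maps it into $\cK_{t+s}$. Let $\Sigma\in\cK_t$, and let $c$ be a row of $C$ with $c\Sigma c\tp>0$. The projection $\Pi=\Sigma c\tp c/(c\Sigma c\tp)$ belongs to $\fe$, and $e^{-s\Pi}\to I-\Pi$ as $s\to\infty$. Therefore
\begin{equation}
 (I-\Pi)\Sigma(I-\Pi)\tp=\Sigma-\frac{\Sigma c\tp c\Sigma}{c\Sigma c\tp}\in\cK_t .
 \label{eq:update}
\end{equation}
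This is the Kalman update for a measurement of $cx$. If $c\Sigma c\tp=0$, that update leaves $\Sigma$ unchanged.

Alternating these updates with uncontrolled evolution, we find that $\cK_t$ contains the conditional covariance of $x^0(t)$ given the samples $Cx^0(jt/2^k)$, $1\le j\le2^k$. By martingale convergence and continuity of the paths, these matrices tend to $P(t)$ as $k\to\infty$. In view of \eqref{eq:noise},
\begin{equation}
 \cK_t\supseteq\{\Sigma:\Sigma\succeq P(t)\}.
 \label{eq:dense}
\end{equation}

It remains to reach $\Sigma_T\succ P(T)$ exactly. Martingale convergence and continuity also give $P(T-\tau)\to P(T)$ as $\tau\downarrow0$. Fix $\tau$ so small that
\[
 Z(\tau)^{-1}\cdot\Sigma_T\succ P(T-\tau)
\]
for every gain of norm less than one on $[0,\tau]$. A variation with $Z(\tau)^{-1}\delta Z(\tau)=\langle0,D\rangle$ changes the left side by $-D$. By \eqref{eq:noise}, the subspace $\fg$ contains $\langle0,D\rangle$ for all $D\in\mathbb S^n$. Lemma~\ref{lem:acc} and the inverse function theorem thus provide a nonempty open set of matrices $\Sigma\succ P(T-\tau)$, each of which is steered to $\Sigma_T$ in time $\tau$ by a smooth gain. By \eqref{eq:dense}, one of them is reached from $\Sigma_0$ at time $T-\tau$ by a smooth gain. The concatenation of the two gains is smooth and has the required effect.
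\end{proof}

\begin{remark}
The update \eqref{eq:update} subtracts from the state its own conditional mean. The estimate that a filter would have to store is thereby kept near zero, and the state of the plant plays the role of the estimation error. This is why no memory is needed.
\end{remark}

\section{Reduction to output injection}
\label{sec:red}

To prove (c)$\Rightarrow$(a), it suffices to verify \eqref{eq:inj} for $\fn=\{BKC\}$. Let $\cC$ be the row space of $C$, and put
\[
 \cB:=\{v\in\R^n: vc\in\fe\mbox{ for all }c\in\cC\}.
\]
This subspace contains $\range(B)$, and $r(\cC,\cB)\ge1$ because $CB\ne0$. By Lemma~\ref{lem:amp}(i), $\cB$ satisfies \eqref{eq:S}, and so $\cB\supseteq\cS$.

Under (c3), Lemma~\ref{lem:S} gives $\cB=\R^n$. Under (c1), by Lemma~\ref{lem:S}, or under (c2), directly, we have
\begin{equation}
 r(\cC,\cB+A\cB)=\dim C(\cB+A\cB)\ge2 .
 \label{eq:two}
\end{equation}
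Lemma~\ref{lem:amp}(ii) then shows that $\cB$ is $A$-invariant, and controllability gives $\cB=\R^n$. In every case \eqref{eq:inj} holds, and Proposition~\ref{prop:inj} completes the proof of Theorem~\ref{thm:main}.

The same reduction applies when the inputs and outputs are divided among stations. Let $B=[\,B_1\ \cdots\ B_\ell\,]$, and let $C$ have row blocks $C_1,\dots,C_\ell$. Station $i$ may only apply
\begin{equation}
 u_i=K_i(t)\,C_ix .
 \label{eq:local}
\end{equation}
Draw an edge from $i$ to $j$ when $C_j(sI-A)^{-1}B_i\not\equiv0$. As before, $P$ refers to the filter that sees all the outputs.

\begin{theorem}
\label{thm:dec}
Let $(A,B,C)$ be controllable and observable, and let the graph of the stations be strongly connected. Suppose that, for each $i$, $C_iB_i\ne0$ and $(A,B_i,C_i)$ satisfies (c1) or (c2). Then, for all $Q\succeq0$, $T>0$ and $\Sigma_0\succ0$, every $\Sigma_T\succ P(T)$ is reached by smooth local gains \eqref{eq:local}.
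\end{theorem}

\begin{proof}
Here $\fn=\{\sum_iB_iK_iC_i\}$. Let $\cC_i$ be the row space of $C_i$, and let $\cB_i=\{v:vc\in\fe\mbox{ for all }c\in\cC_i\}$. The argument leading to \eqref{eq:two} did not use controllability or observability. It shows that $\cB_i$ contains $\range(B_i)$, is $A$-invariant, and satisfies $r(\cC_i,\cB_i)\ge2$.

Consider an edge from $i$ to $j$. Then $C_j\cB_i\ne0$, so $c'v=1$ for some $v\in\cB_i$ and $c'\in\cC_j$. Let $v'\in\cB_j$. Since $r(\cC_i,\cB_i)\ge2$, there are $\tilde c\in\cC_i$ and $\tilde v\in\cB_i$ with $\tilde cv'=0$ and $\tilde c\tilde v=1$. The Lie algebra $\fe$ contains
\[
 [v'c',\,v\tilde c]=v'\tilde c ,
\]
and hence also, for every $c\in\cC_i$,
\[
 [v'\tilde c,\,\tilde vc]+(cv')\,\tilde v\tilde c=v'c .
\]
Thus $\cB_j\subseteq\cB_i$. By strong connectivity all the $\cB_i$ coincide. Their common value is $A$-invariant and contains $\range(B)$, so it is $\R^n$. This is \eqref{eq:inj}, and Proposition~\ref{prop:inj} applies.
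\end{proof}

\section{The least order of a controller}
\label{sec:order}

A linear controller of order $q$ is a memoryless gain for the plant augmented by $q$ integrators $\dot z=u'$, whose state $z$ is measured. We always take $z(0)=0$. The following shows that a single such state suffices whenever (c) fails.

\begin{corollary}
\label{cor:one}
Let $(A,B,C)$ be controllable and observable. For all $Q\succeq0$, $T>0$ and $\Sigma_0\succ0$, every $\Sigma_T\succ P(T)$ is reached by a first-order linear controller with smooth coefficients. If the plant is divided among stations with a strongly connected graph, the same is true with a second-order controller at each station.
\end{corollary}

\begin{proof}
The triple $\diag(A,0)$, $\diag(B,1)$, $\diag(C,1)$ is controllable and observable. Its transfer matrix $\diag(G(s),1/s)$ has normal rank at least two, and $\diag(CB,1)\ne0$. By Section~\ref{sec:red}, Proposition~\ref{prop:inj} applies. The initial covariance is $\diag(\Sigma_0,0)$ and the filter covariance is $\diag(P(T),0)$. If $Q\ne0$, steer to $\diag(\Sigma_T,1)$. If $Q=0$, realize the transition matrix $\diag(\Sigma_T^{1/2}\Sigma_0^{-1/2},1)$.

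In the decentralized case, two integrators at station $i$ replace $C_iB_i$ by $\diag(C_iB_i,I_2)$ and remove no edges. The proof of Theorem~\ref{thm:dec} gives \eqref{eq:inj}, and we conclude in the same way.
\end{proof}

Finally, consider the model of \cite{CGPout}, in which the outputs are observed in nondegenerate white noise. After normalization,
\begin{equation}
 dy=Cx\,dt+dv,
 \label{eq:noisy}
\end{equation}
where $v$ is a standard Wiener process independent of $x(0)$ and $w$. The error covariance $\bar P$ of the Kalman--Bucy filter solves
\begin{equation}
 \dot{\bar P}=A\bar P+\bar PA\tp+Q-\bar PC\tp C\bar P,\quad \bar P(0)=\Sigma_0 .
 \label{eq:ric}
\end{equation}
We consider strictly proper controllers with continuous coefficients,
\begin{equation}
 dz=F(t)z\,dt+J(t)\,dy,\quad u=H(t)z,\quad z\in\R^q .
 \label{eq:ctrl}
\end{equation}
The controller in \cite[Theorem~1]{CGPout} has order $q=n$.

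\begin{corollary}
\label{cor:p}
Let $(A,B,C)$ be controllable and observable, with $C$ of full row rank $p$, and fix $Q\succeq0$, $T>0$ and $\Sigma_0\succ0$. Controllers \eqref{eq:ctrl} of order $q$ reach every $\Sigma_T\succ\bar P(T)$ if and only if $q\ge p$.
\end{corollary}

\begin{proof}
For sufficiency, take $q=p$ and adjoin to the plant the equation $dz=u'dt+dy$, with $z$ as the noise-free output. The augmented data are
\[
 \begin{bmatrix}A&0\\C&0\end{bmatrix},\quad
 \begin{bmatrix}B&0\\0&I\end{bmatrix},\quad
 \begin{bmatrix}0&I\end{bmatrix},
\]
with noise covariance $\diag(Q,I)\ne0$. This triple is controllable and observable, and the product of its output and input matrices is $[\,0\ \ I\,]$. It satisfies (c2) if $p\ge2$. It satisfies (c3) if $p=1$, because $[\,sI-A\ \ B\,]$ has full row rank for all $s$. Its filter covariance is $\diag(\bar P(T),0)$. By Section~\ref{sec:red} and Proposition~\ref{prop:inj}, smooth gains $u=Hz$ and $u'=Fz$ steer $\diag(\Sigma_0,0)$ to $\diag(\Sigma_T,I)$. This is \eqref{eq:ctrl} with $J=I$.

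For necessity, let $q<p$, and let $E(t)$ be the orthogonal projection onto $\range(J(t)\tp)$. Since $JE=J$, the controller uses only the observation $ECx\,dt+dv$. Hence $\Sigma(T)\succeq P_E(T)$, where $P_E$ solves \eqref{eq:ric} with $EC$ in place of $C$. The difference $\Delta=P_E-\bar P$ satisfies $\Delta(0)=0$ and
\[
 \dot\Delta=\hat A\Delta+\Delta\hat A\tp+P_EC\tp(I-E)CP_E ,
\]
where $\hat A=A-\frac12(P_E+\bar P)C\tp C$. In particular, $P_E\succeq\bar P\succ0$. Since $P_E$ is at most the covariance of $x^0$, the matrix $\hat A$ is bounded independently of the controller. Since $I-E$ has rank at least one, the trace of the forcing term is at least $\lambda_{\min}(\bar P)^2\lambda_{\min}(CC\tp)$. By variation of constants, $\tr\Delta(T)$ has a positive lower bound that does not depend on the controller. Thus $\bar P(T)+\epsilon I$ is not reached for small $\epsilon>0$.
\end{proof}

\section{Conclusion}

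Theorem~\ref{thm:main} identifies the controllable and observable plants, with noise-free outputs, for which memoryless feedback reaches every covariance strictly above the Kalman limit, on every horizon and for every process noise. For all the others, one controller state is necessary and sufficient. With white measurement noise, the least order of a strictly proper linear controller is the number of independent outputs, whatever the dimension of the plant.

Three matters are not settled here. We do not decide the boundary targets, for which $\Sigma_T-P(T)$ is singular. When (c) fails, the obstruction is proved for every $Q\succ0$, and a particular singular $Q$ may escape it. Finally, the construction uses large gains and large, brief excursions of the state, and it gives no bound on the control energy.

\begin{thebibliography}{99}

\bibitem{HS} A.~Hotz and R.~E. Skelton, ``Covariance control theory,'' \emph{Int. J. Control}, vol.~46, no.~1, pp.~13--32, 1987.

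\bibitem{CGP1} Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Optimal steering of a linear stochastic system to a final probability distribution, Part~I,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~5, pp.~1158--1169, 2016.

\bibitem{CGP2} Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Optimal steering of a linear stochastic system to a final probability distribution, Part~II,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~5, pp.~1170--1180, 2016.

\bibitem{Add} Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Addendum to `Optimal steering of a linear stochastic system to a final probability distribution, Part~II','' arXiv:2610.40888, 2026.

\bibitem{AG} M.~Abdelgalil and T.~T. Georgiou, ``Collective steering in finite time: controllability on $\GLp(n,\R)$,'' arXiv:2411.18766.

\bibitem{LT} F.~Liu and P.~Tsiotras, ``Reachability and controllability analysis of the state covariance for linear stochastic systems,'' arXiv:2406.14740.

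\bibitem{LZT} F.~Liu, Y.~Zhang, and P.~Tsiotras, ``Reachability analysis of the state transition and state covariance matrices for an LTV system,'' arXiv:2604.24691, 2026.

\bibitem{CGPout} Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Steering state statistics with output feedback,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015; arXiv:1504.00874.

\bibitem{ROT} J.~Ridderhof, K.~Okamoto, and P.~Tsiotras, ``Chance constrained covariance control for linear stochastic systems with output feedback,'' arXiv:2001.04544, 2020.

\bibitem{QO} D.~C. Qi and K.~Oguri, ``Generalizing output-feedback covariance steering to incorporate non-orthogonal estimation errors,'' arXiv:2603.29753, 2026.

\bibitem{Br} R.~W. Brockett, ``A stabilization problem,'' in \emph{Open Problems in Mathematical Systems and Control Theory}. London: Springer, 1999, pp.~75--78.

\bibitem{MA} L.~Moreau and D.~Aeyels, ``Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree,'' \emph{Systems \& Control Letters}, vol.~51, no.~5, pp.~395--406, 2004.

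\bibitem{AAW} J.~C. Allwright, A.~Astolfi, and H.~P. Wong, ``A note on asymptotic stabilization of linear systems by periodic, piecewise constant, output feedback,'' \emph{Automatica}, vol.~41, no.~2, pp.~339--344, 2005.

\bibitem{Ka} P.~T. Kabamba, ``Control of linear systems using generalized sampled-data hold functions,'' \emph{IEEE Trans. Autom. Control}, vol.~32, no.~9, pp.~772--783, 1987.

\bibitem{JK} V.~Jurdjevic and I.~Kupka, ``Control systems subordinated to a group action: accessibility,'' \emph{J. Differential Equations}, vol.~39, pp.~186--211, 1981.

\bibitem{KHY} H.~Kobayashi, H.~Hanafusa, and T.~Yoshikawa, ``Controllability under decentralized information structure,'' \emph{IEEE Trans. Autom. Control}, vol.~23, no.~2, pp.~182--188, 1978.

\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, ``Time-varying feedback laws for decentralized control,'' \emph{IEEE Trans. Autom. Control}, vol.~26, no.~5, pp.~1133--1139, 1981.

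\bibitem{TSH} H.~L. Trentelman, A.~A. Stoorvogel, and M.~Hautus, \emph{Control Theory for Linear Systems}. London: Springer, 2001.

\bibitem{SJ} H.~J. Sussmann and V.~Jurdjevic, ``Controllability of nonlinear systems,'' \emph{J. Differential Equations}, vol.~12, pp.~95--116, 1972.

\end{thebibliography}

\end{document}
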